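\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\bone}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cyc}{\operatorname{cyc}}
\newcommand{\sgn}{\operatorname{sgn}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\title{Return-Downweighted Walks:\\ A Recurrence of Worst-Case Optimal Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We count walks on an unweighted, loopless directed graph with $n$ nodes when each return to a node after $\ell$ steps, $2\le \ell\le r$, is downweighted by a factor $\theta_\ell\in[0,1]$. The case $r=2$ gives backtrack-downweighted walks, and the case where all factors vanish gives non-cycling walks. For every $r$ we derive an explicit matrix recurrence of order $\max\{r+1,2r-2\}$, a sparse linear system for the associated Katz centrality, and the exact radius of convergence. The unknowns are the nodes, together with certain walks of length at most $r-2$ that lie on short closed walks. For fixed $r$ there are $O(n^{r-1})$ of them, whereas the usual transfer matrix has dimension up to order $n^r$. We then prove that the exponent $r-1$ cannot be lowered. For any $r\ge3$ and any factors with $\theta_r<1$, there are undirected graphs on which every exact linear recurrence for the counts has dimension times order $\Omega(n^{r-1})$. Hence, within this family, an $n\times n$ recurrence of bounded order exists for all graphs if and only if nothing but backtracking is penalized.
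\end{abstract}

\section{Motivation}\label{sec:mot}

\subsection{Penalizing Backtracks}

A walk-based centrality measure rewards a node for the walks that leave it. Many of those walks merely oscillate along an edge, and this can concentrate the measure on a few hubs \cite{MZN14}. One remedy is to discard all walks that backtrack. The remaining walks obey a short recurrence that goes back to Bowen and Lanford \cite{BL70}.

A softer remedy is to charge a factor $\theta$ for each backtrack. On undirected graphs the resulting generating function was studied by Bartholdi \cite{Ba99} and by Wu and Kunz \cite{WK99}. Arrigo, Higham and Noferini \cite{AHN21} treated directed graphs. Their main theorem is a four-term recurrence with $n\times n$ coefficients, from which they obtain a Katz centrality that costs no more than the classical one. Related work has dealt with edge weights \cite{AHNW24,IMS22}, the radius of convergence \cite{NQ24} and diffusion \cite{AD26}. In all of these papers the walker remembers only the last edge.

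\subsection{Penalizing Longer Returns}

In a clustered network, a walker who may not backtrack can still circle a triangle or a square. Walks that avoid all cycles of length at most $r$ were studied by Lin, Chen and Zhang \cite{LCZ17} and by Arrigo, Higham and Noferini \cite{AHN20}. Both papers use a transfer matrix indexed by the paths with $r$ nodes, of which there may be order $n^r$. For $r=3$ and undirected graphs, \cite[Theorem~2]{LCZ17} recovers the nonzero eigenvalues from a smaller matrix built on the edges. This leaves two questions.
\begin{description}
\item[a.] Does the recurrence of \cite{AHN21} extend to returns of every length up to $r$, each length having its own weight?
\item[b.] How small can such a recurrence be? In particular, can it live on the nodes alone, as it does for $r=2$?
\end{description}
We answer the first question with an explicit formula. We answer the second, in the worst case over graphs with $n$ nodes, up to a factor that depends only on $r$.

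Several ingredients have precedents. Subtracting the walks that begin with a penalized pattern is the idea behind the Goulden--Jackson method \cite{GJ79}, which Noonan \cite{No98} applied to finite-memory self-avoiding walks on lattices. P\"onitz and Tittmann \cite{PT00} reduced the states for such walks by keeping only history that can still close a short loop. Our elimination of the longest states follows the pattern of the Ihara--Bass formula \cite{Bass92}.

For the lower bound we borrow the parity labels of Cai, F\"urer and Immerman \cite{CFI92}, and the idea of Grohe, Lichter, Neuen and Schweitzer \cite{GLNS23} of folding the rows of a long graph with different periods. Parity constructions have recently been used to bound from below the size of patterns whose homomorphism counts separate two graphs \cite{LV26,IPS26}. Those results concern whole families of counts. Here a single prescribed count must do the separating, although its expansion contains terms of both signs.

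Section~\ref{sec:bg} fixes notation. In section~\ref{sec:rdw}, Theorem~\ref{thm:rec} gives the recurrence; its case $r=2$ is \cite[Theorem~3.1]{AHN21}. Section~\ref{sec:res} gives the generating function, its radius of convergence and the Katz system. Section~\ref{sec:tri} writes out the case $r=3$, which extends the reduction in \cite{LCZ17} to directed graphs and arbitrary factors. Section~\ref{sec:opt} contains the matching lower bound, Theorem~\ref{thm:lower}, whose proof occupies Appendix~\ref{app}. Section~\ref{sec:disc} lists what remains open.

\section{Background and Notation}\label{sec:bg}

Throughout, $A\in\{0,1\}^{n\times n}$ is the adjacency matrix of a directed graph with $m$ edges and no self-loops. An undirected graph is one with $A=A^T$. A walk $w=(w_0,\ldots,w_k)$ has length $|w|=k$, and nodes are regarded as walks of length zero. A \emph{prefix} of $w$ is a walk $(w_0,\ldots,w_s)$ and a \emph{suffix} is a walk $(w_s,\ldots,w_k)$; either is \emph{proper} if it differs from $w$. For $k\ge1$ we write $w^-=(w_1,\ldots,w_k)$. The vector of ones is $\bone$, the spectral radius is $\rho(\cdot)$, and $[\,\cdot\,]$ is the indicator of a statement. Constants implied by $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ depend only on $r$.

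Let $D$ be the diagonal part of $A^2$ and let $s_{ij}=a_{ij}a_{ji}$ define $S$. If each backtrack carries the factor $1-\mu$, then by \cite[Theorem~3.1 and Corollary~3.2]{AHN21} the walk count matrices satisfy $q_0=I$, $q_1=A$, $q_2=A^2-\mu D$ and
\begin{equation}\label{eq:ahn}
q_k=Aq_{k-1}+\mu(\mu I-D)q_{k-2}-\mu^2(A-S)q_{k-3},\qquad k\ge3.
\end{equation}
This is the result that we extend. It is not used in the proofs.

\section{Return-Downweighted Walk Counts}\label{sec:rdw}

A \emph{return} of length $\ell$ is a walk $c=(c_0,\ldots,c_\ell)$, $\ell\ge2$, with $c_\ell=c_0$ and $c_s\ne c_0$ for $0<s<\ell$. Fix $r\ge2$ and $\theta_2,\ldots,\theta_r\in[0,1]$. Put $\theta_\ell=1$ for all other $\ell$, and
\[
\mu_\ell=1-\theta_\ell,\qquad \mu=\mu_r,\qquad \lambda=(-\mu)^r .
\]
The \emph{weight} $\omega(w)$ of a walk has one factor $\theta_\ell$ for each pair of successive visits to the same node that are $\ell$ steps apart. The \emph{return-downweighted walk count} $(q_k(A))_{ij}$ is the total weight of the walks of length $k$ from $i$ to $j$.

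For example, take the undirected triangle and $r=3$. The five walks of length four from node $1$ to node $2$ are
\begin{itemize}
\item $13132$ and $13232$, each with two returns of length two,
\item $12132$ and $13212$, each with one return of each length,
\item $12312$, with two returns of length three.
\end{itemize}
So $(q_4(A))_{12}=2\theta_2^2+2\theta_2\theta_3+\theta_3^2$.

At most one prefix of a walk $w$ is a return. Let $\phi(w)=\theta_\ell$ if there is one and it has length $\ell$, and let $\phi(w)=1$ otherwise. Then
\begin{equation}\label{eq:omega}
\omega(w)=\phi(w)\,\omega(w^-)\qquad\text{for }|w|\ge1 .
\end{equation}

Let $\cR$ be the set of returns $c$ in the graph with $|c|\le r$ and $\omega(c^-)>0$. A \emph{state} is a node or a proper suffix of a member of $\cR$. Every state has positive weight, and every suffix of a state is a state. We split the set $\cS$ of states into $\cS_0$, those of length at most $r-2$, and $\cS_1$, those of length $r-1$. Let $N=|\cS_0|$. Define $T\in\R^{\cS\times\cS}$ by
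\begin{equation}\label{eq:T}
(Tv)_y=
\left\{\begin{array}{ll}
\sum_j a_{ij}v_j & \text{if $y$ is the node $i$}\\[2pt]
\phi(y)\,v_{y^-} & \text{if } |y|\ge1
\end{array}\right\}
-\sum_{c}\mu_{|c|}\,v_{c^-},
\end{equation}
where $c$ runs over the members of $\cR$ that have $y$ as a proper prefix. With respect to $\cS_0$ and $\cS_1$ we may write
\begin{equation}\label{eq:blocks}
T=\begin{bmatrix}F&-\mu U\\ V&-\mu R\end{bmatrix}.
\end{equation}
Here $F$ is read off from \eqref{eq:T}, and the only nonzero entries of the other blocks are as follows.
\begin{itemize}
\item $U_{y,c^-}=1$ if $c\in\cR$ has length $r$ and $y$ is a prefix of $c$.
\item $V_{z,z^-}=\phi(z)$.
\item $R_{z,z'}=1$ if $z=(z_0,\ldots,z_{r-1})$ visits $z_0$ only once and $z'=(z_1,\ldots,z_{r-1},z_0)$.
\end{itemize}
To justify the last item, note that $z\in\cS_1$ arises from the return $(z_{r-1},z_0,\ldots,z_{r-1})$, so there is an edge from $z_{r-1}$ to $z_0$. The only candidate for $c$ in row $z$ of \eqref{eq:T} is $(z_0,\ldots,z_{r-1},z_0)$. It is a return exactly when $z$ visits $z_0$ once. In that case it lies in $\cR$, because $\omega(z')=\omega(z^-)>0$.

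Finally, set
\[
G_t=UR^tV\ \ (t\ge0),\qquad G_t=0\ \ (t<0),\qquad \kappa=\max\{r+1,\,2r-2\},
\]
and let $J\in\R^{N\times n}$ have $J_{yi}=[y=i]$.

\begin{theorem}\label{thm:rec}
Let $r\ge2$ and $\theta_2,\ldots,\theta_r\in[0,1]$. Define $Q_k\in\R^{N\times n}$ by $Q_k=0$ for $k<0$, $Q_0=J$ and, for $k\ge1$,
\begin{equation}\label{eq:rec}
\begin{split}
Q_k={}&FQ_{k-1}+\lambda\left(Q_{k-r}-FQ_{k-r-1}\right)\\
&+\sum_{t=0}^{\kappa-2}(-\mu)^{t+1}\left(G_t-G_{t-r}\right)Q_{k-2-t}-\lambda[k=r]J .
\end{split}
\end{equation}
Then $q_k(A)=J^TQ_k$ for all $k\ge0$. The dimension satisfies
\begin{equation}\label{eq:N}
N\le\min\left\{(r-1)n^{r-1},\ \ n+(r-2)m^{\lfloor r/2\rfloor},\ \ n+r|\cR|\right\},
\end{equation}
and the coefficient matrices have $O(n+m+|\cR|)$ nonzero entries in total.
\end{theorem}

The proof uses two lemmas. For states $y$ and $z$, let $(W_k)_{yz}$ be the total weight of the walks of length $k+|z|$ that have prefix $y$ and suffix $z$.

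\begin{lemma}\label{lem:step}
For all $k\ge0$ we have $W_{k+1}=TW_k$.
\end{lemma}

\begin{proof}
Let $w$ have length $k+1+|z|$, prefix $y$ and suffix $z$. We claim that
\begin{equation}\label{eq:phi}
\phi(w)=\phi(y)-\sum_c\mu_{|c|}\,[c\text{ is a prefix of }w],
\end{equation}
where $c$ runs over the returns of length at most $r$ that have $y$ as a proper prefix. If $y$ begins with a return, then the sum is empty and $\phi(w)=\phi(y)$. Otherwise $\phi(y)=1$, and a return at the start of $w$ must extend $y$ properly. This proves the claim.

Multiply \eqref{eq:phi} by $\omega(w^-)$ and sum over $w$. By \eqref{eq:omega}, the left side becomes $(W_{k+1})_{yz}$. On the right, $w^-$ runs over walks of length $k+|z|$ with suffix $z$. The term $\phi(y)$ therefore gives $\sum_ja_{ij}(W_k)_{jz}$ if $y=i$, and $\phi(y)(W_k)_{y^-z}$ if $|y|\ge1$. A return $c\in\cR$ gives $-\mu_{|c|}(W_k)_{c^-z}$. A return $c\notin\cR$ gives nothing, since $0\le\omega(w^-)\le\omega(c^-)=0$ whenever $c$ is a prefix of $w$. The total is \eqref{eq:T} applied to column $z$ of $W_k$.
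\end{proof}

\begin{lemma}\label{lem:rot}
We have $R^{t+r}=R^t$ for $t\ge\max\{r-3,0\}$. Also
$\det(I+\mu\alpha R)=(1-\lambda\alpha^r)^\gamma$, where $\gamma$ is the number of directed cycles of length $r$, counted up to rotation.
\end{lemma}

\begin{proof}
Rotation preserves the property of having distinct nodes, so $R$ splits into two diagonal blocks. On the states with distinct nodes it is a permutation, with one orbit of size $r$ for each cycle of length $r$.

Suppose $z\in\cS_1$ has a repeated node. Its last node $z_{r-1}$ occurs only once, and there are no self-loops. Hence $z_s=z_{s'}$ for some $s+2\le s'\le r-2$, and $0\le s\le r-4$. Row $z$ of $R^t$ is nonzero only if each of $z_0,\ldots,z_{t-1}$ occurs once in $z$, which forces $t\le s$. So the second block is absent for $r\le3$, and its $(r-3)$rd power vanishes for $r\ge4$. Both statements follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rec}]
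Keep the columns of $W_k$ that are indexed by nodes. Let $Q_k$ and $P_k$ consist of their rows in $\cS_0$ and $\cS_1$, respectively, with $Q_k=0$ for $k<0$. Then $J^TQ_k=q_k(A)$, $Q_0=J$ and $P_0=0$. We show that these $Q_k$ satisfy \eqref{eq:rec}.

By Lemma~\ref{lem:step},
\[
Q_{k+1}=FQ_k-\mu UP_k,\qquad P_{k+1}=VQ_k-\mu RP_k .
\]
The second relation gives $P_k=\sum_{t\ge0}(-\mu R)^tVQ_{k-1-t}$. Inserting this in the first, we find that for every integer $k$,
\begin{equation}\label{eq:long}
Q_k-FQ_{k-1}=\sum_{t\ge0}(-\mu)^{t+1}G_tQ_{k-2-t}+[k=0]J .
\end{equation}
From \eqref{eq:long} subtract $\lambda$ times the same identity with $k-r$ in place of $k$. The coefficient of $Q_{k-2-t}$ in the sum becomes $(-\mu)^{t+1}(G_t-G_{t-r})$. By Lemma~\ref{lem:rot} it vanishes for $t\ge r+\max\{r-3,0\}=\kappa-1$. This gives \eqref{eq:rec}.

A member of $\cS_0$ has at most $r-1$ nodes. If it has positive length, it is determined by its length and at most $\lfloor r/2\rfloor$ of its edges. Each member of $\cR$ has at most $r$ proper suffixes. These observations give \eqref{eq:N}. Finally, $F$ has at most $m+N+r|\cR|$ nonzero entries and $U$ has at most $r|\cR|$. Each row of $R^tV$ has at most one, so $G_t$ has at most $r|\cR|$.
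\end{proof}

\begin{remark}
For $r=2$ the set $\cS_0$ consists of the nodes, and $F=A$, $G_0=D$, $G_1=S$, $\lambda=\mu^2$. Then \eqref{eq:rec} is \eqref{eq:ahn}, including its initial values.

In the non-cycling case $\theta_2=\cdots=\theta_r=0$, the members of $\cR$ are the cycles of length at most $r$, with a chosen starting node. Then $R^r=I$ and the order drops to $r+1$. Only paths that lie on short cycles are stored, whereas the transfer matrices of \cite{AHN20,LCZ17} store every path with $r$ nodes.
\end{remark}

\section{Resolvent}\label{sec:res}

Consider the generating function and the Katz-style centrality vector
\[
\Psi(\alpha)=\sum_{k=0}^\infty\alpha^kq_k(A),\qquad \mathbf{x}(\alpha)=\Psi(\alpha)\bone ,
\]
together with the $N\times N$ matrix polynomial of degree at most $\kappa$,
\[
M(\alpha)=(1-\lambda\alpha^r)(I-\alpha F)+\mu\alpha^2\sum_{t=0}^{\kappa-2}(-\mu\alpha)^t(G_t-G_{t-r}).
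\]

\begin{theorem}\label{thm:gen}
The radius of convergence of $\Psi$ is exactly $1/\rho(T)$, and
\begin{equation}\label{eq:det}
\det(I-\alpha T)=(1-\lambda\alpha^r)^{\gamma-N}\det M(\alpha).
\end{equation}
If $|\alpha|<1/\rho(T)$ and $\lambda\alpha^r\neq1$, then $M(\alpha)$ is nonsingular and
\begin{equation}\label{eq:psi}
\Psi(\alpha)=(1-\lambda\alpha^r)\,J^TM(\alpha)^{-1}J .
\end{equation}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:step}, $W_k=T^kW_0$. Since $q_k(A)$ is a submatrix of $W_k$, we have $\limsup_k\|q_k(A)\|^{1/k}\le\rho(T)$.

For the converse, note that $(W_0)_{yz}=\omega(z)[y\text{ is a prefix of }z]$. When the states are ordered by length, $W_0$ is triangular with positive diagonal, so $T^k=W_kW_0^{-1}$. Each entry of $W_k$ lies between zero and an entry of one of $q_k(A),\ldots,q_{k+r-1}(A)$. Gelfand's formula now gives $\rho(T)\le\limsup_k\|q_k(A)\|^{1/k}$.

For small $\alpha$, the Schur complement of $I+\mu\alpha R$ in $I-\alpha T$ is
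\[
I-\alpha F+\mu\alpha^2\sum_{t\ge0}(-\mu\alpha)^tG_t=\frac{M(\alpha)}{1-\lambda\alpha^r}.
\]
With Lemma~\ref{lem:rot} this proves \eqref{eq:det}, as an identity of rational functions. The nonsingularity of $M(\alpha)$ follows. Multiplying \eqref{eq:rec} by $\alpha^k$ and summing gives $M(\alpha)\sum_k\alpha^kQ_k=(1-\lambda\alpha^r)J$, and hence \eqref{eq:psi}.
\end{proof}

\begin{corollary}\label{cor:katz}
For $0\le\alpha<1/\rho(T)$ with $\lambda\alpha^r\ne1$, the centrality vector is $\mathbf{x}(\alpha)=J^T\xi$, where $\xi$ is the unique solution of
\[
M(\alpha)\,\xi=(1-\lambda\alpha^r)\,J\bone .
\]
\end{corollary}

\begin{proof}
Apply \eqref{eq:psi} to $\bone$.
\end{proof}

\begin{remark}
Since $|\cR|\le\sum_{\ell=2}^r\operatorname{tr}A^\ell\le(r-1)m^{r/2}$, a product with $M(\alpha)$ never costs more than $O(n+m^{r/2})$ operations. If $|\cR|=O(n+m)$, it costs $O(n+m)$, as for classical Katz. For other power series $f(\zeta)=\sum_kc_k\zeta^k$ with radius of convergence greater than $\rho(T)$, Lemma~\ref{lem:step} shows that $\sum_kc_kq_k(A)$ is the node-indexed block of $f(T)$. For $r=2$ and undirected graphs, \eqref{eq:det} reduces to the determinant formula of \cite{Ba99}.
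\end{remark}

\section{Backtracks and Triangles}\label{sec:tri}

The case $r=3$ can be written in a few lines. Put $\nu=\mu_3\alpha$, and take $\alpha\ge0$ inside the radius of convergence. For a walk $y$, let $x_y$ be the sum of $\alpha^{|w|}\omega(w)$ over the walks $w$ with prefix $y$. The argument of Lemma~\ref{lem:step} gives
\[
x_{ij}=\alpha x_j-\alpha\mu_2a_{ji}x_{ji}-\nu\sum_la_{jl}a_{li}\,x_{jli}
\]
for each edge $i\to j$. It also gives $x_{jli}=\alpha x_{li}-\nu x_{lij}$ for each triangle $i\to j\to l\to i$. Using the latter relation three times around the triangle, we arrive at
\begin{align}
x_i&=1+\sum_ja_{ij}x_{ij},\nonumber\\
x_{ij}&=\alpha x_j-\alpha\mu_2a_{ji}x_{ji}
-\frac{\alpha\nu}{1+\nu^3}\sum_la_{jl}a_{li}\left(x_{li}-\nu x_{ij}+\nu^2x_{jl}\right).\label{eq:tri}
\end{align}

Suppose that the graph is undirected and that no edge lies in two triangles. The edge equations \eqref{eq:tri} then separate into blocks of size six for the triangles and size two for the other edges. For all but finitely many $\alpha$ these blocks can be solved locally, which leaves an $n\times n$ system with the sparsity of $I-\alpha A$. After clearing denominators, its degree in $\alpha$ is bounded. The next section shows that no such reduction is possible once triangles may overlap freely.

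\section{Optimality}\label{sec:opt}

The obstruction to a small recurrence is a pair of nodes that the counts take a very long time to tell apart.

\begin{theorem}\label{thm:lower}
For each $r\ge3$ there are constants $c_r>0$ and $n_r$ with the following property. Let $\theta_2,\ldots,\theta_r\in[0,1]$ with $\theta_r<1$, and let $n\ge n_r$. Then there is an undirected graph with $n$ nodes, two of which, $a$ and $a'$, satisfy
\[
(q_k(A)\bone)_a=(q_k(A)\bone)_{a'}
\]
for all $k<c_rn^{r-1}$, but not for all $k$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app}.
\end{proof}

To state the consequence, we allow very general formulas. A \emph{polynomial system of dimension $N'$ and degree $\kappa'\ge1$} for a given graph is a representation
\[
\mathbf{x}(\alpha)=C\,M'(\alpha)^{-1}v(\alpha)
\]
valid for all small $\alpha>0$. Here $C$ is a constant $n\times N'$ matrix, $M'$ is an $N'\times N'$ matrix polynomial with $\det M'\not\equiv0$, and $v$ is a vector polynomial. Both $M'$ and $v$ have degree at most $\kappa'$. The coefficients may depend on the graph and on the $\theta_\ell$ in any way. We call $N'\kappa'$ the \emph{size} of the system.

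Recurrences are a special case. Suppose $q_k(A)=CX_k$, where $X_k$ is $N'\times n$ and $X_k=\sum_{i=1}^{\kappa'}C_iX_{k-i}$ for $k>\kappa'$. Summing against $\alpha^k$ gives a polynomial system with $M'(\alpha)=I-\sum_i\alpha^iC_i$. Its size is the dimension of the recurrence times its order.

\begin{corollary}\label{cor:opt}
Let $r\ge3$ and $\theta_2,\ldots,\theta_r\in[0,1]$ with $\theta_r<1$.
\begin{itemize}
\item[(i)] In the worst case over graphs with $n$ nodes, directed or undirected, the least size of a recurrence or polynomial system is $\Theta(n^{r-1})$. Theorem~\ref{thm:rec} and Corollary~\ref{cor:katz} attain this order.
\item[(ii)] If $r$ is odd, then in the worst case over graphs with at most $m$ edges and no isolated nodes, the least size is $\Theta(m^{(r-1)/2})$.
\item[(iii)] On some graphs, every recurrence or polynomial system of dimension $n$ has order or degree $\Omega(n^{r-2})$.
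\end{itemize}
\end{corollary}

\begin{proof}
The upper bounds follow from \eqref{eq:N}. For the lower bounds, take the graph of Theorem~\ref{thm:lower} and any polynomial system for it. By Cramer's rule,
\[
\det M'(\alpha)\,\bigl(x_a(\alpha)-x_{a'}(\alpha)\bigr)
\]
is a polynomial of degree at most $N'\kappa'$. It is not identically zero, and it vanishes at $\alpha=0$ to order at least $c_rn^{r-1}$. Hence $N'\kappa'\ge c_rn^{r-1}$, which gives (i) and (iii). For (ii), take $n=\lfloor\sqrt m\rfloor$ and delete any isolated nodes.
\end{proof}

Given any factors, we may take $r$ to be the largest $\ell$ with $\theta_\ell<1$, if there is one. Part (iii) and the case $r=2$ of Theorem~\ref{thm:rec} then show that an $n\times n$ recurrence of bounded order exists for all graphs exactly when $\theta_\ell=1$ for every $\ell\ge3$.

\section{Discussion}\label{sec:disc}

The recurrence for backtrack-downweighted walks is the first member of a family with one member for each memory length $r$. In every member the states of greatest length are only rotated, and eliminating them saves a factor of $n$ over the transfer matrix. Corollary~\ref{cor:opt} shows that in the worst case only a constant factor remains to be saved. On a particular network the cost is governed by the number of short returns, and may be much smaller.

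The lower bound concerns exact recurrences and polynomial systems. It is not a bound on the time needed to approximate the centrality at one value of $\alpha$. Also, for even $r\ge4$ our bounds in terms of edges are $\Omega(m^{(r-1)/2})$ and $O(m^{r/2})$, and we do not know the correct exponent. How the factors $\theta_\ell$ should be chosen on real data is a separate question that we have not addressed.

\appendix
\section{Proof of the Lower Bound}\label{app}

We start from a long graph with $r-1$ parallel tracks and fold it onto few nodes. Two nodes will be separated only by walks that carry one bit along every track, from one end to the other. Each track then reveals the distance travelled modulo its own period, so folding creates no shortcut. A final blow-up of bounded size prevents cancellation.

\subsection{The Graph}

Put $d=r-1\ge2$ and $L=d(d+2)=dr+d$. Let $p_0,\ldots,p_{d-1}$ be pairwise coprime positive integers whose product $K$ is at least $4L$.

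Call the integers $0,\ldots,K$ \emph{levels}. Level $v$ lies on \emph{track} $v\bmod d$. Join $v$ to $v+1$ by a \emph{short} edge and to $v+d$ by a \emph{long} edge, whenever both are levels. Long edges stay on a track. A level is \emph{lower} if $v<L$, \emph{upper} if $v>K-L$, and \emph{middle} otherwise. The \emph{entry block} is $\{0,\ldots,d-1\}$ and the \emph{exit block} is $\{K-d+1,\ldots,K\}$.

Form a simple undirected graph $B$ by identifying middle levels on track $j$ that are congruent modulo $Lp_j$. Lower and upper levels remain as individual nodes, and no lower node is adjacent to an upper one. Since $d-1+dr<L$, we have the following fact.
\begin{itemize}
\item[(B1)] Every node within distance $r$ of the entry block is lower. Every node within distance $r$ of the exit block is upper.
\end{itemize}

Each node of $B$ has a well-defined residue modulo $L$, and $\pm1,\pm d$ are distinct modulo $L$. So a walk $b=(b_0,\ldots,b_k)$ in $B$ with $b_0=d-1$ has unique \emph{heights} $h_s\in\mathbb{Z}$ such that
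\[
h_0=d-1,\qquad h_{s+1}-h_s\in\{\pm1,\pm d\},\qquad h_s\equiv b_s\pmod L .
\]
If a step uses the image of an edge from level $v$ to level $v'$, then the height changes by $v'-v$. Define the \emph{offset} $\Delta_s=h_s-b_s$. It is an integer if $b_s$ is lower or upper, and a residue modulo $Lp_j$ if $b_s$ is a middle node on track $j$. We record two more facts.
\begin{itemize}
\item[(B2)] If $b_s=b_{s'}$ and $|s-s'|\le r$, then $h_s=h_{s'}$. Indeed, $h_s-h_{s'}$ is a multiple of $L$ of absolute value at most $dr<L$.
\item[(B3)] A step between two non-middle nodes preserves the offset. A long step on track $j$ preserves it modulo $Lp_j$.
\end{itemize}

Next we attach labels. For $g\in\mathbb{F}_2^d$, with coordinates indexed by the tracks, let $\chi(g)=(-1)^{\sum_jg^{(j)}}$, and let $E=\{g:\chi(g)=1\}$. A node of $B$ takes labels in $\mathbb{F}_2^d$ if it is in the entry block, in $E$ if it is in the exit block, and in $\mathbb{F}_2$ otherwise. The \emph{bit} of a labelled node is $g^{(j)}$ for a block node on track $j$ with label $g$, and is the label itself for any other node. Labels at the two ends of an edge of $B$ are \emph{compatible} if
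\begin{itemize}
\item the edge is long and the two bits agree, or
\item the edge is short, lies within one block, and the two labels agree, or
\item the edge is short and does not lie within one block.
\end{itemize}
For an integer $\tau\ge1$, let $H_\tau$ have as nodes the triples $(v,g,i)$, where $v$ is a node of $B$, $g$ is a label for $v$, and $1\le i\le\tau$. Two triples are adjacent when their nodes are adjacent in $B$ and their labels are compatible. The number of nodes of $H_\tau$ is at most
\begin{equation}\label{eq:size}
\tau\,2^dL\Bigl(2+\sum_jp_j\Bigr).
\end{equation}

Each $e\in E$ gives an automorphism of $H_\tau$: add $e$ to the labels in both blocks, and add $e^{(j)}$ to the other labels on track $j$. Permuting the index $i$ also gives an automorphism. Hence the entry of $q_k\bone$ at $(d-1,g,i)$ depends only on $\chi(g)$. Choose such nodes $a$ and $a'$ with $\chi(g)=1$ and $\chi(g)=-1$, respectively. Then
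\begin{equation}\label{eq:f}
f_k(\tau):=\sum_{g,i}\chi(g)\,(q_k\bone)_{(d-1,g,i)}
=2^{d-1}\tau\bigl((q_k\bone)_a-(q_k\bone)_{a'}\bigr).
\end{equation}

\subsection{An Expansion with Controlled Signs}

For a permutation $\sigma$ of $\{0,\ldots,k\}$, let $\cyc(\sigma)$ be its number of orbits and put
\[
\beta(\sigma)=\prod_{s:\,\sigma(s)>s}\mu_{\sigma(s)-s}\ \ge0 .
\]
The following identity is a weighted form of the cycle expansions for path covers of digraphs \cite{Ch96,GS23}.

\begin{lemma}\label{lem:det}
Every walk $w$ of length $k$ satisfies
\[
\omega(w)=\sum_\sigma\sgn(\sigma)\,\beta(\sigma)\,[w_s=w_{\sigma(s)}\text{ for all }s].
\]
\end{lemma}

\begin{proof}
The right side is a determinant, with one diagonal block for each visited node. If the visits to a node occur at times $s_1<\cdots<s_e$, its block has ones on and below the diagonal, and $\mu_{s_j-s_i}$ in position $(i,j)$ for $j>i$. Subtract the last row from all the others and expand along the first column. The remaining minor is triangular with diagonal entries $-\theta_{s_{i+1}-s_i}$. So the block has determinant $\prod_i\theta_{s_{i+1}-s_i}$.
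\end{proof}

Consider pairs $(b,\sigma)$, where $b$ is a walk of length $k$ in $B$ from level $d-1$ and $b_s=b_{\sigma(s)}$ for all $s$. A \emph{labelling} of the pair assigns a label $g_s$ for $b_s$ to each time $s$, so that consecutive labels are compatible and $g_s=g_{\sigma(s)}$. Let $Z(b,\sigma)$ be the sum of $\chi(g_0)$ over all labellings. The labellings form a vector space over $\mathbb{F}_2$. Therefore $Z(b,\sigma)>0$ if every labelling has $\chi(g_0)=1$, and $Z(b,\sigma)=0$ otherwise.

Insert Lemma~\ref{lem:det} into \eqref{eq:f}. The index $i$ can be chosen freely on each orbit of $\sigma$, so
\begin{equation}\label{eq:expand}
f_k(\tau)=(-1)^{k+1}\sum_{(b,\sigma)}\beta(\sigma)\,Z(b,\sigma)\,(-\tau)^{\cyc(\sigma)} .
\end{equation}
Say that $(b,\sigma)$ \emph{contributes} if $\beta(\sigma)Z(b,\sigma)>0$. Terms with the same power of $\tau$ have the same sign. Thus $f_k$ is a nonzero polynomial in $\tau$ as soon as one pair of length $k$ contributes.

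\begin{lemma}\label{lem:witness}
Some pair of length $k_0=d(K-d+2)-1<dK$ contributes.
\end{lemma}

\begin{proof}
Walk through the levels in rounds $u=0,1,\ldots,K-d+1$. Round $u$ visits $u+d-1,u+d-2,\ldots,u$, and the long edge from $u$ to $u+d$ leads to the next round. Let $b$ be the image of this walk in $B$. It has length $k_0$.

Level $v$ occurs in a consecutive set of rounds, and in round $u$ it occurs at time $ru+d-1-v$. Let $\sigma$ send each visit to level $v$ to the next one, and the last visit to the first. All forward jumps have length $r$, so $\beta(\sigma)$ is a power of $\mu_r>0$.

A labelling gives one label to each level. The first round forces all entry levels to have the label $g_0$. The last round forces all exit levels to have a common label $e\in E$. Every long edge between levels is traversed, so $g_0^{(j)}=e^{(j)}$ for each $j$. Hence $\chi(g_0)=1$ and $Z(b,\sigma)>0$.
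\end{proof}

\subsection{The Structure of Contributing Pairs}

\begin{lemma}\label{lem:main}
If $(b,\sigma)$ contributes and has length $k<dK$, then
\[
k\ge K-3L\qquad\text{and}\qquad K-3L\le\cyc(\sigma)\le K+3L(d-1).
\]
\end{lemma}

\begin{proof}
A \emph{link} is a pair of times $u<u'$ that lie in the same orbit of $\sigma$ and have no element of that orbit between them. There are $k+1-\cyc(\sigma)$ links. The orbit must at some point jump forward from a time at most $u$ to a time at least $u'$. Since $\beta(\sigma)>0$, this gives $u'-u\le r$. By (B2), height is constant on each orbit.

\emph{Step 1: one chain for each track.}
Fix a track $j$. Call $s$ a \emph{$j$-time} if $b_s$ is on track $j$ or in a block. Join two $j$-times if they form a link, or a long step on track $j$, or a short step within a block. We claim that the component of time $0$ contains a time at which $b$ is in the exit block.

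Suppose not. Give the label zero to every time outside the component. Inside it, give the $j$th unit vector to times in the entry block, and the label $1$ to the other times. These labels agree across links and across short steps within a block. The two ends of a long step on track $j$ are both inside or both outside the component, so their bits agree. The two ends of a long step on another track both have bit zero. We thus have a labelling with $\chi(g_0)=-1$, contrary to $Z(b,\sigma)>0$.

Let $s^*$ be the first time at which $b$ is in the exit block. Take a path in the component from time $0$ to a time in the exit block, and stop it when it first reaches a time $z_j\ge s^*$. Call the result \emph{chain $j$}. Its moves may go forwards or backwards in time, by at most $r$ each, so $z_j<s^*+r$.

\emph{Step 2: the final offset is zero.}
By (B1), the nodes $b_{s^*},\ldots,b_{z_j}$ are all upper, so $\Delta_{z_j}=\Delta_{s^*}$ by (B3). Every move of chain $j$ preserves the offset modulo $Lp_j$, by (B2) and (B3), and $\Delta_0=0$. Hence $\Delta_{s^*}$ is divisible by $Lp_j$ for every $j$, and so by $LK$. But
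\[
|\Delta_{s^*}|\le|h_{s^*}-h_0|+|b_{s^*}-b_0|\le dk+K<(d^2+1)K<LK .
\]
So $\Delta_{z_j}=0$ for every $j$.

\emph{Step 3: many long steps in the middle.}
Let $v_j$ and $v_j'$ be the least and greatest middle levels on track $j$. Chain $j$ can pass between lower and middle nodes only along the image of the edge $\{v_j-d,v_j\}$. It can pass between middle and upper nodes only along the image of $\{v_j',v_j'+d\}$. While it stays among lower nodes, or among upper nodes, its integer offset is constant.

It follows that the chain first enters the middle at height $v_j$ and, by Step~2, last leaves it at height $v_j'$. It also follows that every excursion from the middle comes back at the height at which it left. Links preserve height. Therefore, for each level $v$ on track $j$ with $v_j\le v<v_j'$, the chain uses a long step between two middle nodes whose heights are $v$ and $v+d$. Mark one such step for each $v$.

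Taking all tracks together, $v$ runs over $L\le v\le K-L-d$. So at least $K-3L$ distinct steps are marked, and at least $K-3L$ distinct heights occur. This gives $k\ge K-3L$ and $\cyc(\sigma)\ge K-3L$.

\emph{Step 4: each marked step forces $d-1$ links.}
Let $(s,s+1)$ be a marked step on track $j$. Both times lie on chain $j$ and neither is $z_j$, so $s+1<s^*$. For $i\ne j$, chain $i$ must therefore contain a move between times $u\le s$ and $u'\ge s+1$. The step $(s,s+1)$ is not available to chain $i$, so this move is a link.

The node $b_u=b_{u'}$ is within distance $r$ of the middle node $b_s$. By (B1) it is not in a block, so it is on track $i$. As $b_s$ and $b_{s+1}$ are on track $j$, we obtain
\[
u\le s-1,\qquad s+2\le u'\le u+r\le s+d .
\]
The $d-1$ choices of $i$ give distinct times $u'$, and these must fill $\{s+2,\ldots,s+d\}$. So every time in this set is the right end of a link.

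Moreover, $b_{s+1},\ldots,b_{s+d}$ lie on $d$ different tracks, so the next long step starts no earlier than time $s+d$. The sets $\{s+2,\ldots,s+d\}$ for different marked steps are therefore disjoint. There are thus at least $(d-1)(K-3L)$ links, and
\[
\cyc(\sigma)\le dK-(d-1)(K-3L)=K+3L(d-1). \qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

By \eqref{eq:expand} and Lemma~\ref{lem:main}, $f_k(\tau)=0$ for all $k<K-3L$ and all $\tau$. By Lemmas~\ref{lem:witness} and~\ref{lem:main}, $f_{k_0}(\tau)$ is $\tau^{K-3L}$ times a nonzero polynomial of degree at most $3Ld$. We can therefore choose $\tau\in\{1,\ldots,3Ld+1\}$ with $f_{k_0}(\tau)\neq0$. By \eqref{eq:f}, the counts at $a$ and $a'$ in $H_\tau$ agree for $k<K-3L$ and differ for $k=k_0$.

It remains to choose the periods. For a positive integer $P$, let $p_j=1+(j+1)\,d!\,P$. A prime dividing both $p_i$ and $p_j$, with $i\ne j$, would divide $(j-i)\,d!\,P$. It would then divide $d!\,P$, which is impossible. So the $p_j$ are pairwise coprime, and $K\ge P^d$.

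By \eqref{eq:size}, $H_\tau$ has at most $C_rP$ nodes, where $C_r$ depends only on $r$. Take $P=\lfloor n/C_r\rfloor$ and add isolated nodes to reach exactly $n$. For $n$ large in terms of $r$ we have $K\ge4L$ and
\[
K-3L\ge K/4\ge \tfrac14\bigl(n/(2C_r)\bigr)^{r-1}.
\]
This proves the theorem. \qed

\end{document}
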